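\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prmax}{\mathrm{Pr}_{\max}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Optimality Guarantee for\\
Logically-Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Logically-Constrained Reinforcement Learning (LCRL) turns a Linear Temporal
Logic (LTL) formula into a reward on the product of a Markov Decision Process
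(MDP) and a Limit-Deterministic Generalised B\"uchi Automaton (LDGBA). Its main
guarantee, stated by Hasanbeig, Kroening and Abate, is that for a discount
factor close to $1$ a policy with optimal return also maximises the probability
of satisfying the formula. We give a short proof that uses neither end
components nor recurrent classes. The suitability of the automaton for MDPs,
which earlier proofs import, follows from L\'evy's zero-one law once the
automaton's only guess is postponed. This proves the guarantee for all finite
MDPs. For infinite MDPs we show that it is false as stated, and the same proof
establishes it for every policy that remains optimal as the discount factor
tends to $1$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Reinforcement Learning (RL) optimises a numerical reward, whereas the task that
a user has in mind is often a logical requirement on the whole behaviour of the
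agent. Linear Temporal Logic (LTL)~\cite{pnueli} is a standard language for such
requirements. A reward derived from an LTL formula can be trusted only if
maximising it provably maximises the probability that the formula holds.

Hasanbeig, Kroening and Abate~\cite{lcrl} derive such a reward from the
Limit-Deterministic Generalised B\"uchi Automaton (LDGBA) of Sickert et
al.~\cite{sickert}. The automaton runs alongside the Markov Decision Process
(MDP). The agent is paid for reaching an accepting set that is due for a visit,
and the future is discounted by a factor $\eta$ after each payment. Their
Theorem~1 asserts that, for $\eta$ close enough to $1$, an optimal Markov policy
of the product maximises the probability of satisfying the formula, and that it
induces a finite-memory policy on the MDP.

A complete proof must connect return to acceptance by the automaton, and
acceptance to satisfaction of the formula. The second connection is the harder
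one, because the automaton has to make a guess about a future that the agent
cannot see. The simplest complete route that we know, due to Hahn et
al.~\cite{hahn19,hahn20r}, treats one accepting set and a finite MDP. For the
first connection it classifies bottom strongly connected components and bounds
the rewards collected before one is reached. For the second it imports a theorem
that rests on the analysis of end components~\cite{lazy,sickert}.

\textbf{Contributions:}
We prove both connections without analysing the graph of the MDP. The main step
is Proposition~\ref{prop:late}: a policy that guesses late enough loses
arbitrarily little probability. No policy that loses nothing has to be
constructed, because the discounted problem supplies one. We import two textbook
facts, on ordinary discounting and on conditional probabilities, and the
description of the words that the automaton accepts. No lemma of~\cite{lcrl} is
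used.

The statement in~\cite{lcrl} needs care in two places. First, it does not
restrict the MDP, although its proof decomposes a Markov chain into finitely
many recurrent classes. For infinite MDPs the statement is false
(Example~\ref{ex:infinite}). We prove it for finite MDPs, and for general MDPs
we prove the version in which the policy is fixed as $\eta$ tends to $1$. Second,
the reward depends on which accepting sets are due, and the automaton state does
not always determine this (Example~\ref{ex:frontier}). We keep this information
in the state, and then show that the randomised policies allowed in~\cite{lcrl}
can do without it (Corollary~\ref{cor:free}).

\section{Overview}

Let $N$ be the number of rewards collected along a run. The run is accepting
exactly when $N=\infty$, and its return, suitably normalised, is $1-\eta^N$. The
expected normalised return is therefore at least the acceptance probability, and
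converges to it as $\eta\uparrow1$. If $\pi$ is optimal for values of $\eta$
arbitrarily close to $1$, then along these values, for every policy $\tau$,
\[
\mathrm{Pr}^\tau(N=\infty)\;\le\;\E^\tau[1-\eta^N]\;\le\;\E^\pi[1-\eta^N]
\;\longrightarrow\;\mathrm{Pr}^\pi(N=\infty).
\]
A finite MDP has finitely many Markov policies, so beyond some threshold only
such policies $\pi$ are optimal.

It remains to make the left-hand side close to the best probability of
satisfying the formula. The automaton guesses, once, which subformulae
$\square\psi$ eventually hold. This guess has a correct value that does not
depend on when it is made. By L\'evy's zero-one law, the most likely value given
the past is almost surely correct from some time on. So $\tau$ can copy any
policy of the MDP, wait, and then choose the most likely value.

\section{Background}

\subsection{Markov Decision Processes}

\begin{definition}[General MDP]
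An MDP $\M=(\mathcal S,\mathcal A,P,\mathcal{AP},L)$ consists of non-empty
standard Borel spaces $\mathcal S$ of states and $\mathcal A$ of actions, a Borel
transition kernel $P(\cdot\mid s,a)$, a finite set $\mathcal{AP}$ of atomic
propositions and a Borel labelling $L:\mathcal S\to2^{\mathcal{AP}}$. It is
\emph{finite} if $\mathcal S$ and $\mathcal A$ are finite.
\end{definition}

\begin{definition}[Policies]
A \emph{policy} draws each action from a distribution that is a Borel function
of the history.\footnote{Private random memory adds nothing: replacing the choice
of each action by its conditional law given the visible history preserves the
law of the path.} The set $\D$ of stationary deterministic policies consists of
the Borel maps from states to actions. A policy of a finite MDP is
\emph{semi-deterministic} if it draws uniformly from a non-empty set of actions
that depends only on the current state. By a \emph{Markov policy} we mean a
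policy of one of these two kinds, which are the kinds considered in~\cite{lcrl}.
A finite MDP has finitely many Markov policies.
\end{definition}

\begin{fact}[Ordinary discounting]\label{fact:dp}
Consider the return $\E\sum_n\lambda^n r(s_n,a_n)$, where $r$ is bounded and Borel
and $0<\lambda<1$ is constant. At each initial state, its supremum over all
policies equals its supremum over $\D$ \cite[Theorem~6(b)]{blackwell65}. If the
MDP is finite, one member of $\D$ attains the supremum at all states
\cite{blackwell62}, \cite[Section~6.2]{puterman}.
\end{fact}

\begin{fact}[L\'evy's zero-one law {\cite[Chapter~14]{williams}}]\label{fact:levy}
Let $w=w_0w_1\ldots$ be a random sequence and let $B$ be an event in the
$\sigma$-algebra generated by $w$. Then
$\mathrm{Pr}(B\mid w_0,\ldots,w_n)\to\mathbf 1_B$ almost surely.
\end{fact}

\subsection{Linear Temporal Logic Properties}

Fix an LTL formula $\varphi$, with the usual semantics on infinite words over
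$2^{\mathcal{AP}}$. We write it with constants, literals, $\wedge$, $\vee$,
$\bigcirc$, $\mathrm U$ and $\square$. The suffix of a word $w$ that starts at
position $i$ is $w[i..]$.

\begin{definition}[Probability of Satisfaction]
For a policy $\sigma$ of $\M$, let $\mathrm{Pr}^\sigma_s(\varphi)$ be the
probability that $L(s_0)L(s_1)\ldots\models\varphi$ when $s_0=s$. Let
$\Prmax(s\models\varphi)$ be its supremum over \emph{all} policies.
\end{definition}

Let $\mathbb G$ be the finite set of subformulae of $\varphi$ of the form
$\square\psi$. For $G\subseteq\mathbb G$ and a formula $\chi$, obtain $\chi[G]$ by
replacing each outermost $\square$-subformula of $\chi$ by $\mathit{true}$ if it
lies in $G$, and by $\mathit{false}$ otherwise.

As in \cite[Remark~1]{lcrl}, the LDGBA $\A$ of $\varphi$ is the one constructed
in~\cite{sickert}. Its finite state set $\Q$ splits into an initial part
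$\Q_N\ni q_0$ and an accepting part $\Q_D$. On letters it has a total
deterministic transition function $\Delta$, which preserves each part. Its only
other transitions are \emph{jumps} from $\Q_N$ to $\Q_D$, which read no letter. A
run is accepting if it visits every member of a non-empty family $\F$ of subsets
of $\Q_D$ infinitely often. We use only the following properties of the
construction, none of which involves an MDP or a probability.
\begin{itemize}
\item[(A1)] Each state of $\Q_N$ is represented by a formula whose
$\square$-subformulae lie in $\mathbb G$. If the finite word $u$ leads from $q_0$
to $\chi\in\Q_N$, then $uv\models\varphi$ if and only if $v\models\chi$.
\item[(A2)] The jumps from $\chi\in\Q_N$ are indexed by the sets
$G\subseteq\mathbb G$. After the jump $\varepsilon_G$, the remaining word $v$ is
accepted if and only if
$v\models\chi[G]\wedge\bigwedge_{\square\psi\in G}\square(\psi[G])$.
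\item[(A3)] Every word accepted by $\A$ satisfies $\varphi$.
\end{itemize}

\section{Logically-Constrained Reinforcement Learning}

We recall the product and the reward of~\cite{lcrl}, and then state the results.

\begin{definition}[Accepting Frontier Function]
A \emph{frontier} is a non-empty family $\mathbb A\subseteq\F$. To compute
$\mathit{Acc}(q,\mathbb A)$, go through the sets $F\in\F$ that contain $q$, in a
fixed order. If $F\in\mathbb A$, \emph{delete} $F$ from $\mathbb A$. If this
empties $\mathbb A$, \emph{reset} it to $\F\setminus\{F\}$, or to $\F$ when
$|\F|=1$.
\end{definition}

\begin{definition}[Product MDP]
The product $\M_\A$ has states $z=(s,q,\mathbb A)$, where $\mathbb A$ is a
frontier. An action $a\in\mathcal A$ leads to $s'\sim P(\cdot\mid s,a)$ and
$q'=\Delta(q,L(s'))$. For $q\in\Q_N$, the additional action $\varepsilon_G$ keeps
$s'=s$ and moves to the target $q'$ of that jump. (For $q\in\Q_D$ it acts as a
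fixed action of $\mathcal A$.) The reward of the step is a constant $r_p>0$ if
$q'$ lies in a member of $\mathbb A$, and $0$ otherwise. The new frontier is
$\mathit{Acc}(q',\mathbb A)$. When $\M$ starts in $s$, the product starts in
$z_s=(s,\Delta(q_0,L(s)),\F)$, so that the first label is read.
\end{definition}

A run of the product contains at most one jump. A policy $\tau$ of the product
therefore \emph{induces} a policy $\tau_\M$ of $\M$, which simulates the automaton
and the frontier and performs the jump internally.

Let $r_n$ be the reward of step $n$, let $N_n$ be the number of rewarded steps
before step $n$, and let $N\le\infty$ be their total number. For $0<\eta<1$, the
return used in \cite[Eqs.~(2), (3) and the proof of Theorem~1]{lcrl} is
\[
U^\tau_\eta(z)=\E^\tau_z\sum_{n\ge0}\eta^{N_n}r_n .
\]

\begin{definition}[Optimal and Maximal Policies]
A policy $\pi$ of the product is \emph{optimal for $\eta$} if
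$U^\pi_\eta(z)\ge U^{\pi'}_\eta(z)$ for all $\pi'\in\D$ and all $z$. Let
$W^\tau(z)$ be the probability that the run from $z$ under $\tau$ is accepting,
and let $W^*(z)$ be its supremum over all policies. A policy $\pi$ is
\emph{maximal} if $W^\pi=W^*$.
\end{definition}

\begin{proposition}\label{prop:count}
A run of the product is accepting if and only if $N=\infty$.
(Proof in \ref{app:proofs}.)
\end{proposition}

The successive rewards contribute $r_p,\eta r_p,\eta^2r_p,\ldots$ to the return.
With $\eta^\infty=0$, the normalised return is thus
$V^\tau_\eta(z):=\frac{1-\eta}{r_p}U^\tau_\eta(z)=\E^\tau_z[1-\eta^N]$.
Proposition~\ref{prop:count} and bounded convergence give, for every $\tau$
and~$z$,
\begin{equation}\label{eq:limit}
V^\tau_\eta(z)\ge W^\tau(z)
\qquad\text{and}\qquad
\lim_{\eta\uparrow1}V^\tau_\eta(z)=W^\tau(z).
\end{equation}

\begin{lemma}\label{lem:dp}
If $\pi$ is optimal for $\eta$, then $V^\pi_\eta\ge V^\tau_\eta$ for every policy
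$\tau$. If $\M$ is finite, then for each $\eta$ some member of $\D$ is optimal.
(Proof in \ref{app:proofs}.)
\end{lemma}

\begin{proposition}[Late Jump]\label{prop:late}
For every MDP $\M$ and every state $s$, we have
$W^*(z_s)\ge\Prmax(s\models\varphi)$. (Proof in \ref{app:proofs}.)
\end{proposition}

\begin{thm}\label{thm:main}
Let $\varphi$ be an LTL formula, $\A$ its LDGBA, and $\M_\A$ the product with an
MDP $\M$.
\begin{itemize}
\item[(a)] Every policy that is optimal for values of $\eta$ arbitrarily close to
$1$ is maximal.
\item[(b)] If $\M$ is finite, there is $\eta^*<1$ such that, for every
$\eta\in(\eta^*,1)$, an optimal Markov policy exists and every optimal Markov
policy is maximal.
\end{itemize}
For a maximal policy $\pi$, the induced policy $\pi_\M$ satisfies $\varphi$ with
probability $\Prmax(s\models\varphi)$ from every state $s$. If $\pi$ is Markov,
then $\pi_\M$ has finite memory. (Proof in \ref{app:proofs}.)
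\end{thm}

\begin{remark}
Proposition~\ref{prop:late} fails for arbitrary LDGBAs. An automaton whose jump
must predict the next letter can accept every word, yet on a sequence of fair
coin tosses no policy is accepted with probability above $1/2$. This is why the
construction has to be fixed.
\end{remark}

When $|\F|=1$ the frontier is constant, and the product has state space
$\mathcal S\times\Q$, exactly as in~\cite{lcrl}. The next result gives the
guarantee for policies on $\mathcal S\times\Q$ with any number of accepting sets.
The one after it covers the widest reading of ``optimal policy''. Neither is
used in the proof of Theorem~\ref{thm:main}.

\begin{corollary}[Policies without the Frontier]\label{cor:free}
Let $\M$ be finite, and let $\D^\circ$ be the set of semi-deterministic policies
that depend only on $(s,q)$. For all $\eta$ close enough to $1$ and all $z$, every
$\pi$ that maximises $U^\pi_\eta(z)$ over $\D^\circ$ has $W^\pi(z)=W^*(z)$. For
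$z=z_s$, it therefore satisfies $\varphi$ with probability
$\Prmax(s\models\varphi)$. (Proof in \ref{app:classes}.)
\end{corollary}

\begin{corollary}[Arbitrary Optimal Policies]\label{cor:all}
Let $\M$ be finite. For all $\eta$ close enough to $1$, every optimal policy is
maximal, including randomised and history-dependent ones.
(Proof in \ref{app:classes}.)
\end{corollary}

\section{Limits of the Guarantee}

The first example shows that part (b) of Theorem~\ref{thm:main} cannot be
extended to infinite MDPs.

\begin{example}\label{ex:infinite}
Let $\varphi=\square a$. Its automaton has a single useful jump, which leads to an
accepting state $q_1$. This state loops while $a$ holds, and otherwise moves to a
rejecting sink. The MDP has states $s_0$ and $t_0,t_1,\ldots,t_\infty$, and $a$
holds everywhere except at $t_0$. The states $t_0$ and $t_\infty$ are absorbing,
and every other $t_k$ moves to $t_{k-1}$. At $s_0$, the action
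$k\in\{1,2,\ldots,\infty\}$ leads to $t_k$ with probability
$p_k=\frac12+\frac1{2k}$, and to $t_0$ otherwise. Only $k=\infty$ can satisfy
$\varphi$, so $\Prmax(s_0\models\varphi)=\frac12$.

Fix any $\eta\in(0,1)$. Jumping at once maximises $N$ on every path. After the
jump at $s_0$, action $k$ has normalised return $p_k(1-\eta^k)$. As $k\to\infty$
this tends to $\frac12$, which is the value of $k=\infty$. It is also at least
$\frac12+\frac1{2k}-\eta^k$, which exceeds $\frac12$ for large finite $k$. The
maximum over $k$ is therefore attained, and only at finite $k$. So for every
$\eta$ an optimal Markov policy exists, and every optimal policy satisfies
$\varphi$ from $s_0$ with probability $0$.

To obtain $\mathcal S=\mathcal A=\mathbb R$, as in \cite[Definition~1]{lcrl}, embed
both sets in $\mathbb R$. Make the remaining states absorbing and unlabelled, and
let the remaining actions copy action $1$.
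\end{example}

The second example, adapted from Oura et al.~\cite{oura}, shows that a policy
must either see the frontier or randomise.

\begin{example}\label{ex:frontier}
Let $\varphi=\square\lozenge a\wedge\square\lozenge b$. Take $\Q_N=\{\varphi\}$, and
let the accepting part store the last letter read, with one accepting set for
$a$ and one for $b$. The MDP has an unlabelled hub. From it the agent chooses a
room labelled $a$ or a room labelled $b$, and then returns. After the jump, the
automaton state at the hub is always the same, while the frontier depends on the
last room. So the frontier is not a function of the automaton state, as
\cite[Proposition~1]{lcrl} would require. A stationary deterministic policy on
$\mathcal S\times\Q$ eventually chooses the same room for ever and violates
$\varphi$, although alternating between the rooms satisfies it.
\end{example}

\section{Related Work}

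The product, the reward and the statement come from~\cite{lcrl}, whose proof also
sums the geometric series and lets $\eta$ tend to $1$. That proof holds the
optimal policy fixed in the limit, although the policy depends on $\eta$. Parts
(a) and (b) of Theorem~\ref{thm:main} separate these two issues. It also
identifies satisfaction with acceptance, a step that Proposition~\ref{prop:late}
justifies.

The closest complete argument is that of Hahn et al.~\cite{hahn19}, who reduce a
B\"uchi objective to reachability, and in~\cite{hahn20r} translate the reduction
into the discounting used here. They start from the theorem that a positional
strategy of the product attains $\Prmax$ \cite[Theorem~2]{hahn19}, which they cite
and whose proof they describe as involved. They then classify the bottom
components of each induced chain, bound the expected number of accepting
transitions outside them, and compare this bound with the gap between the best
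and second-best strategies. We share with them the use of stationary optimal
policies for the auxiliary problem, and the finiteness of the set of such
policies. The classification, the bound and the gap are replaced
by~\eqref{eq:limit}. The cited theorem becomes a consequence of our proof. In
exchange, we obtain no formula for $\eta^*$.

Bozkurt et al.~\cite{bozkurt} prove an analogous guarantee with two discount
factors, again through bottom components. Voloshin et al.~\cite{voloshin} use the
expression $1-\eta^N$, and the inequality in~\eqref{eq:limit} appears in their
work. They define satisfaction as acceptance in the product, and their error
bound needs the expected number of rewards on rejected runs to be finite. Abate
et al.~\cite{abate} relate value functions to certificates on general state
spaces, for policies that satisfy the property almost surely.

Passing from discounted problems to a limit through a finite set of policies is
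an idea of Blackwell~\cite{blackwell62}, applied to priority objectives by Gimbert
and Zielonka~\cite{gimbert}. Corollary~\ref{cor:all} uses the thrifty and
equalising conditions of Dubins and Savage~\cite{dubins}.

That certain limit-deterministic automata preserve maximal probabilities on
finite MDPs is due to Hahn et al.~\cite{lazy} and Sickert et al.~\cite{sickert},
and such automata are now called good for MDPs~\cite{gfm}. Guessing the set of
eventually true $\square$-subformulae is the idea behind~\cite{esparza,sickert},
and the first step in the proof of Proposition~\ref{prop:late} is theirs. Forejt
and Kr\v{c}\'al~\cite{forejt} use L\'evy's law to commit to a set of subformulae in
their work on frequency LTL. We are not aware of an earlier use of this law to
time the jump of an LDGBA.

\section{Conclusions}

The guarantee for LCRL follows from two limits. The normalised return converges
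to the acceptance probability as $\eta$ tends to $1$, and the probability lost by
guessing vanishes as the guess is postponed. Both limits hold on general state
and action spaces. Finiteness is needed only for the existence of optimal
policies and of one threshold that serves all of them. Finding useful conditions
on a continuous MDP under which such a threshold exists is a natural next step.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
A step is rewarded exactly when it causes a deletion from the frontier. If
$N<\infty$, the frontier is eventually constant and non-empty. Its members are then
never visited, so the run is not accepting.

Conversely, suppose that some $F\in\F$ is never visited after a certain time. From
then on $F$ is never deleted. Any reset puts $F$ into the frontier, and once it is
there no further reset is possible. So at most one more reset occurs, there are
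only finitely many deletions, and $N<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
For $0<\lambda<1$ put
$U^\tau_{\eta,\lambda}(z)=\E^\tau_z\sum_n\lambda^n\eta^{N_n}r_n$. This is the
ordinary $\lambda$-discounted return of the MDP in which every rewarded step,
after paying $r_p$, leads with probability $1-\eta$ to an absorbing state without
rewards. By Fact~\ref{fact:dp},
\[
U^\tau_{\eta,\lambda}(z)\le\sup_{\pi'\in\D}U^{\pi'}_{\eta,\lambda}(z)
\le\sup_{\pi'\in\D}U^{\pi'}_\eta(z).
\]
As $\lambda\uparrow1$, the left-hand side tends to $U^\tau_\eta(z)$ by monotone
convergence. This proves the first claim. If $\M$ is finite then so is $\D$. By
Fact~\ref{fact:dp}, one member of $\D$ then maximises $U_{\eta,\lambda}$ at all
states along a sequence $\lambda\uparrow1$, and in the limit it maximises
$U_\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
Fix a policy $\sigma$ of $\M$, and let $w=w_0w_1\ldots$ be the random word of labels
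that it generates from $s$. Define
\[
G=\{\square\psi\in\mathbb G:\ \text{some suffix of $w$ satisfies }\square\psi\}.
\]

\emph{If $w\models\varphi$, every sufficiently late jump $\varepsilon_G$ succeeds.}
Once $\square\psi$ holds on a suffix, it holds on all later ones. Hence there is a
least $m=m(w)$ such that, on every suffix $w[i..]$ with $i\ge m$, the members of $G$
are true and the other members of $\mathbb G$ are false. On these suffixes the
substitution $[G]$ replaces subformulae by their actual truth values, so it
changes the truth value of no formula. Suppose that $w\models\varphi$ and $n\ge m$.
Let $\chi\in\Q_N$ be the state after $w_0\ldots w_n$, and let $v=w[n+1..]$. Then
$v\models\chi$ by (A1), so $v\models\chi[G]$. For $\square\psi\in G$, every suffix of
$v$ satisfies $\psi$, and hence $\psi[G]$. By (A2), the jump $\varepsilon_G$ after
$w_n$ gives an accepting run.

\emph{The set $G$ can be predicted.}
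Let $G_n$ be a most likely value of $G$ given $w_0,\ldots,w_n$. Apply
Fact~\ref{fact:levy} to the finitely many events $\{G=H\}$, for
$H\subseteq\mathbb G$. Almost surely the conditional probability of the true value
tends to $1$, so $G_n=G$ for all large $n$.

Let $\tau_n$ be the policy of the product that follows $\sigma$ throughout, and
inserts the jump $\varepsilon_{G_n}$ after $w_n$ has been read. The jump does not
move $\M$, so $w$ has the same law under $\tau_n$ as under $\sigma$. By the two steps
above and bounded convergence,
\[
W^*(z_s)\ge W^{\tau_n}(z_s)\ge
\mathrm{Pr}^\sigma_s\big(w\models\varphi,\ m\le n,\ G_n=G\big)
\;\longrightarrow\;\mathrm{Pr}^\sigma_s(\varphi).
\]
Take the supremum over $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Whenever $\pi$ is optimal for $\eta$, Lemma~\ref{lem:dp} and \eqref{eq:limit} give
$W^\tau\le V^\tau_\eta\le V^\pi_\eta$ for every policy $\tau$. Letting $\eta\uparrow1$
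through such values gives $W^\tau\le W^\pi$.

(b) By (a), each Markov policy that is not maximal is optimal only for $\eta$ below
some bound less than $1$. There are finitely many such policies. Let $\eta^*$ be
the largest of their bounds, or $0$ if there are none. Existence is part of
Lemma~\ref{lem:dp}.

Finally, if $\pi$ is maximal, then (A3) and Proposition~\ref{prop:late} give
\begin{equation}\label{eq:transfer}
\Prmax(s\models\varphi)\ge\mathrm{Pr}^{\pi_\M}_s(\varphi)\ge W^\pi(z_s)=W^*(z_s)
\ge\Prmax(s\models\varphi).
\end{equation}
If $\pi$ is Markov, then $\pi_\M$ stores only the pair $(q,\mathbb A)$, which takes
finitely many values.
\end{proof}

\section{Other Classes of Policies}\label{app:classes}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
It suffices to find a maximal policy $\pi^\circ\in\D^\circ$. Indeed, a maximiser $\pi$
then has $V^\pi_\eta(z)\ge V^{\pi^\circ}_\eta(z)\ge W^*(z)$. If $W^\pi(z)<W^*(z)$,
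then \eqref{eq:limit} rules this out for $\eta$ near $1$, and there are only
finitely many pairs $(\pi,z)$. The last claim follows from~\eqref{eq:transfer}.

The frontier affects neither acceptance nor the motion of $x=(s,q)$, and a policy
can simulate any initial frontier. So $W^*(x,\mathbb A)=h(x)$ for some function
$h$. Take a maximal $\bar\pi\in\D$, which exists by Lemma~\ref{lem:dp} and
Theorem~\ref{thm:main}. At $x$, let $\pi^\circ$ draw uniformly from the set of actions
$\bar\pi(x,\mathbb A)$, where $\mathbb A$ ranges over all frontiers.

Acceptance does not depend on the first step, so
$W^{\bar\pi}(z)=\E^{\bar\pi}_zW^{\bar\pi}(z_1)$. Each of these actions therefore
preserves $h$ in expectation. Under $\pi^\circ$ we get
$h(x_0)=\E\,h(x_n)\le\mathrm{Pr}(h(x_n)>0)$ for all $n$, and by Fatou's lemma
\[
h(x_0)\le\mathrm{Pr}\big(h(x_n)>0\text{ for infinitely many }n\big).
\]
On this event some state $x$ with $h(x)>0$ is visited infinitely often. From $x$,
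the policy $\bar\pi$ reaches each $F\in\F$ with positive probability. So does
$\pi^\circ$, since it allows every action of $\bar\pi$. In a finite Markov chain, a
set that is reachable from an infinitely visited state is almost surely visited
infinitely often. Hence almost every run in the event is accepting, and
$W^{\pi^\circ}\ge h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We show that the set of optimal policies takes only finitely many values as $\eta$
varies. Beyond some threshold, only values that occur arbitrarily close to $1$
remain, and Theorem~\ref{thm:main}(a) applies to their members.

Fix $\eta$, let $U^*$ be the optimal return, and put
$d(z,a)=U^*(z)-\E[r_0+\eta^{N_1}U^*(z_1)\mid z_0=z,\,a_0=a]$. Then $d\ge0$ by
Lemma~\ref{lem:dp}, since playing $a$ and then an optimal policy is a policy. For
any $\tau$, telescoping gives
\[
U^*(z)-U^\tau_\eta(z)=\E^\tau_z\sum_{n\ge0}\eta^{N_n}d(z_n,a_n)
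+\lim_{n\to\infty}\E^\tau_z\big[\eta^{N_n}U^*(z_n)\big].
\]
Both terms are non-negative. The first vanishes exactly when $\tau$ almost surely
uses only pairs with $d(z,a)=0$.

For the second, let $Z$ be the set of states from which a reward is reachable.
This set does not depend on $\eta$. The function $U^*$ vanishes outside $Z$, and
lies between two positive constants on $Z$. Moreover $\eta^{N_n}\to\eta^N$
boundedly, and $\eta^N>0$ exactly when $N<\infty$. So the second term vanishes
exactly when $\mathrm{Pr}^\tau_z(N<\infty,\ z_n\in Z)\to0$, a condition that does not
involve $\eta$. The set of optimal policies is thus determined by the zero set of
$d$, for which there are finitely many possibilities.
\end{proof}

\begin{thebibliography}{99}

\bibitem{pnueli} A.~Pnueli, The temporal logic of programs, in: FOCS, 1977,
pp.~46--57.

\bibitem{lcrl} H.~Hasanbeig, D.~Kroening, A.~Abate, Certified reinforcement
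learning with logic guidance, Artificial Intelligence 322 (2023).
arXiv:1902.00778.

\bibitem{sickert} S.~Sickert, J.~Esparza, S.~Jaax, J.~K\v{r}et\'insk\'y,
Limit-deterministic B\"uchi automata for linear temporal logic, in: CAV, 2016.

\bibitem{hahn19} E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi,
D.~Wojtczak, Omega-regular objectives in model-free reinforcement learning, in:
TACAS, 2019, pp.~395--412. Numbering as in arXiv:1810.00950.

\bibitem{hahn20r} E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi,
D.~Wojtczak, Reward shaping for reinforcement learning with omega-regular
objectives, 2020. arXiv:2001.05977.

\bibitem{lazy} E.~M. Hahn, G.~Li, S.~Schewe, A.~Turrini, L.~Zhang, Lazy
probabilistic model checking without determinisation, in: CONCUR, 2015.

\bibitem{blackwell65} D.~Blackwell, Discounted dynamic programming, Ann. Math.
Statist. 36 (1965) 226--235.

\bibitem{blackwell62} D.~Blackwell, Discrete dynamic programming, Ann. Math.
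Statist. 33 (1962) 719--726.

\bibitem{puterman} M.~L. Puterman, Markov Decision Processes: Discrete Stochastic
Dynamic Programming, Wiley, 1994.

\bibitem{williams} D.~Williams, Probability with Martingales, Cambridge
University Press, 1991.

\bibitem{oura} R.~Oura, A.~Sakakibara, T.~Ushio, Reinforcement learning of control
policy for linear temporal logic specifications using limit-deterministic
generalized B\"uchi automata, 2020. arXiv:2001.04669.

\bibitem{bozkurt} A.~K. Bozkurt, Y.~Wang, M.~M. Zavlanos, M.~Pajic, Control
synthesis from linear temporal logic specifications using model-free
reinforcement learning, in: ICRA, 2020. arXiv:1909.07299.

\bibitem{voloshin} C.~Voloshin, A.~Verma, Y.~Yue, Eventual discounting temporal
logic counterfactual experience replay, in: ICML, 2023. arXiv:2303.02135.

\bibitem{abate} A.~Abate, D.~Contro, M.~Giacobbe, A.~Mart\'inez-Su\~n\'e, D.~Roy,
Value functions as supermartingale certificates, 2026. arXiv:2605.31524.

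\bibitem{gimbert} H.~Gimbert, W.~Zielonka, Blackwell-optimal strategies in priority
mean-payoff games, 2010. arXiv:1006.1402.

\bibitem{dubins} L.~E. Dubins, L.~J. Savage, How to Gamble If You Must:
Inequalities for Stochastic Processes, McGraw-Hill, 1965.

\bibitem{gfm} E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, D.~Wojtczak,
Good-for-MDPs automata for probabilistic analysis and reinforcement learning, in:
TACAS, 2020. arXiv:1909.05081.

\bibitem{esparza} J.~Esparza, J.~K\v{r}et\'insk\'y, From LTL to deterministic
automata: a Safraless compositional approach, in: CAV, 2014. arXiv:1402.3388.

\bibitem{forejt} V.~Forejt, J.~Kr\v{c}\'al, On frequency LTL in probabilistic
systems, in: CONCUR, 2015. arXiv:1501.05561.

\end{thebibliography}

\end{document}
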